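\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Proj}{\mathbf{\Pi}}
\newcommand{\Vt}{\widetilde{\V}}
\newcommand{\Zt}{\widetilde{\Z}}
\newcommand{\Xco}{\X^{\mathrm{co}}}
\newcommand{\Xreg}{\X^{\mathrm{reg}}}
\newcommand{\Cco}{\mathcal{C}_{\mathrm{co}}}
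\newcommand{\J}{\mathcal{J}}
\newcommand{\Jw}{\J_{\mathrm{AGWC}}}
\newcommand{\Jco}{\J_{\mathrm{co}}}
\newcommand{\Jreg}{\J_{\mathrm{reg}}}

\title{A Short Proof of the Quantization Residual Bound\\
through Least Squares and Peak Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the activations of a linear layer are quantized, only part of the
resulting error can be repaired by changing the weights. Narita and Sato
split the error exactly into a weight compensation term and an orthogonal
residual, and bound the residual by an outlier quantity and a regular
quantity. We give a self-contained, two-paragraph proof of their theorem
with no additional assumptions. A single least-squares identity, evaluated
at two weight matrices, gives both the decomposition and the first estimate
of the residual. Reading each token at its largest coordinate then reduces
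the outlier bound to one Euclidean triangle inequality. That coordinate is
rounded exactly, so the proof also lowers the dimension factor from $d$ to
$d-1$. A two-token example shows that $d-1$ is optimal.
\end{abstract}

\section{Introduction}

Low-bit inference in large language models requires rounding activations as
well as weights, and a few large activation channels can make the rounding
grid coarse for an entire token. Common remedies adjust the weights
\citep{frantar2023,li2025}, rescale the channels \citep{xiao2023}, or rotate
them \citep{ashkboos2024}. The main theorem of \citet[Theorem~1]{narita2026}
relates these remedies. It isolates a residual that no choice of weights can
reduce, and bounds it by quantities that scaling and rotation control.

In this paper, we simplify the proof of that theorem. The original argument
is already elementary, and we keep its basic ingredients, orthogonality and
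the half-step bound on rounding. What we shorten is the path between them.
We compute the error only at the compensated weights, use the resulting
identity twice, and separate outliers from regular activations only at the
one entry of each token that sets its grid.

The paper contains the following results:
\begin{itemize}
\item We prove the decomposition and the residual bound in two paragraphs,
with $d-1$ in place of $d$. Appendix~\ref{app:main} is the whole proof and
depends on no other result of this or any other quantization paper.
\item We show that the factor $d-1$ cannot be lowered at any bit-width.
\item As a supplement, we derive the randomized rotation estimates of
\citet{narita2026} from one inequality, and remove the number of tokens from
the logarithm in their bound on the regular quantity.
\end{itemize}

\section{Related Work}

\paragraph{Weight compensation and least squares.}
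The closest work is \citet{narita2026}, to whom the statement, the outlier
model and our notation are due. Their Appendix~B.1 is the only earlier proof
of the full theorem that we know. As they observe, CoreQ \citep{cha2026}
contains the decomposition for inputs of full rank, and the compensated
weights coincide with the fully compensated, undamped target of QEP
\citep{arai2025}. Underlying all of these is the classical Pythagorean
identity for least squares, which appears in pseudoinverse form in
\citet{penrose1956}. We claim no novelty for that identity or for comparing
a least-squares solution with a competitor.

\paragraph{Rounding and rotation bounds.}
The worst-case rounding bound with factor $d$ is standard. It is stated for
one token by \citet{sanjeet2026}, and \citet{gadhikar2026} combine its
analogue for weights with a spectral norm. It is also well known that
scaling by the absolute maximum reproduces the largest entry exactly; see,
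for example, \citet{dettmers2022}. Our use of that entry is to make it serve
both the rounding bound and the outlier split. The flattening of a vector by
a randomized Hadamard transform goes back to \citet{ailon2006}, and the
one-row, one-sample case of our Theorem~\ref{thm:rotation} appears with the
same constant in \citet{sanjeet2026} and \citet{narita2026}. The extension
to many rows combines two familiar devices, Jensen's inequality for averages
of dependent variables and the hyperbolic cosine of a norm
\citep{pinelis1994}.

\section{Problem Setting}

We recall the layer, the quantizer and the outlier model of
\citet{narita2026}. For matrices, $\|\cdot\|_2$ is the spectral norm,
$\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ is the Moore--Penrose
pseudoinverse.

\subsection{The Quantized Layer}

The activations are $\X\in\R^{T\times d}$, with one token per row, and the
weights are $\W\in\R^{d'\times d}$. Fix a positive diagonal matrix
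$\Lam=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, a diagonal sign
matrix $\D$, and an orthogonal matrix $\Hm$ with entries $\pm1/\sqrt d$. Put
\begin{equation}
  \Pm=\Lam^{-1}\D\Hm^\top,\qquad
  \Z=\X\Pm,\qquad
  \V^\top=\Pm^{-1}\W^\top=\Hm\D(\W\Lam)^\top .
\end{equation}
At bit-width $b_A\ge2$, the largest quantization level is the integer
$q_A=2^{b_A-1}-1$, and token $t$ has step size
$\Delta_t=\|\Z_{t,:}\|_\infty/q_A$. The matrix $\Zt$ is obtained by moving
each entry of $\Z_{t,:}$ to a nearest integer multiple of $\Delta_t$. Ties
are broken arbitrarily, and zero rows stay zero. We write $\A=\Zt-\Z$. The
quantized weights $\Vt$ may be any matrix in $\R^{d'\times d}$, and the
local error is
\begin{equation}
  \J(\Pm,\Vt)=\frac1T\bigl\|\Zt\Vt^\top-\Z\V^\top\bigr\|_F^2 .
\end{equation}

\subsection{Outlier and Regular Components}

A set $\Cco\subseteq[d]$ of channel-wise outlier (CO) channels is given,
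together with real levels $L_k$ for $k\in\Cco$. Every row of $\Xco$ has
entry $L_k$ at each $k\in\Cco$ and is zero elsewhere, and $\Xreg=\X-\Xco$.
The two components are measured by
\begin{equation}
  \label{eq:quantities}
  \Jco=\sum_{t=1}^T\bigl\|(\Xco\Pm)_{t,:}\bigr\|_\infty^2,
  \qquad
  \Jreg=\|\W\Lam\|_2^2\sum_{t=1}^T\bigl\|(\Xreg\Pm)_{t,:}\bigr\|_\infty^2 .
\end{equation}
Both depend on $(\Lam,\D)$, which we omit from the notation.

\section{Error Decomposition and a Sharp Residual Bound}

We state the main theorem, compare its proof with the original one, and then
turn to optimality and to random signs.

\subsection{Decomposition and Residual Bound}

\begin{theorem}[Decomposition and residual bound]
\label{thm:main}
Let $\Proj=\Zt\Zt^\dagger$, the orthogonal projector onto the span of the
columns of $\Zt$, and set
\[
  (\V^\star)^\top=\V^\top-\Zt^\dagger\A\V^\top,\qquad
  \Rm=(\I-\Proj)\A\V^\top,\qquad
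  \Jw(\Pm,\Vt)=\frac1T\bigl\|\Zt(\Vt-\V^\star)^\top\bigr\|_F^2 .
\]
Then, whatever the rank of $\Zt$,
\begin{align}
  \label{eq:identity}
  \J(\Pm,\Vt)&=\Jw(\Pm,\Vt)+\frac1T\|\Rm\|_F^2,\\
  \label{eq:bound}
  \frac1T\|\Rm\|_F^2&\le
  \frac{d-1}{4q_A^2T}
  \Bigl(\sqrt{\|\W\Lam\|_2^2\,\Jco}+\sqrt{\Jreg}\Bigr)^2 .
\end{align}
\end{theorem}

See Appendix~\ref{app:main} for the proof.

Here $\Jw$ is the activation-guided weight compensation term of
\citet{narita2026}. Substituting Eq.~\eqref{eq:bound} into
Eq.~\eqref{eq:identity} and enlarging $d-1$ to $d$ gives exactly their
Theorem~1.

\subsection{Comparing the Two Proofs}

\paragraph{The error is computed at one point.}
The original proof expands the error at a general $\Vt$, inserts
$\Zt\V^\top$, splits $\A\V^\top$ into two projections, and regroups until
$\V^\star$ appears. We replace these steps by the one-line observation that
the error at $\V^\star$ is $\Rm$.

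\paragraph{One identity is used twice.}
The original proof starts afresh for the bound and invokes the contraction
property of orthogonal projections. We obtain this step from the
decomposition already proved, by taking the unquantized weights $\V$ in
place of $\Vt$.

\paragraph{One entry per token is split.}
The original proof splits whole rows, applies a triangle inequality in
$\ell_\infty$ and another in $\ell_2$, and then divides and multiplies by
$\|\W\Lam\|_2^2$. We fix a largest entry of each row, its \emph{peak}, before
estimating anything. The CO and regular parts of the peaks form vectors
$u,v\in\R^T$, and the step sizes satisfy the equality
$q_A^2\sum_t\Delta_t^2=\|u+v\|_2^2$. One triangle inequality remains. There
is no division, so $\W=0$ is covered as well. The same choice exposes the
entry that has no rounding error, which gives $d-1$.

\medskip\noindent
The remaining steps are common to both proofs: Pythagoras' theorem, the
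half-step bound, and the estimate of the weights by their spectral norm.

\subsection{Optimality of the Constant}

The proof discards both the projector and the angle between $u$ and $v$. In
the worst case, neither loses anything.

\begin{proposition}[Optimality of $d-1$]
\label{prop:sharp}
Fix $b_A\ge2$ and a normalized Hadamard matrix $\Hm$ of order $d\ge2$. For
every $\theta\in(0,1/2)$ there is an instance with two tokens, one CO
channel and $\Jco,\Jreg>0$ in which the left side of Eq.~\eqref{eq:bound}
equals $(d-1)\theta^2$ and the right side equals $(d-1)/4$.
\end{proposition}

See Appendix~\ref{app:sharp} for the construction.

Letting $\theta\to1/2$ shows that no number smaller than $d-1$ can replace
it in Theorem~\ref{thm:main}. This is a worst-case statement and does not
assert that the bound is close to equality in trained models.

\subsection{One Rotation Bound for \texorpdfstring{$\Jco$ and $\Jreg$}{J-co and J-reg}}

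\citet{narita2026} go on to estimate $\Jco$ and $\Jreg$ by two separate
concentration arguments. Theorem~\ref{thm:main} does not need these
estimates, but we record that one inequality yields both.

\begin{theorem}[Rotation bound for an arbitrary matrix]
\label{thm:rotation}
Fix $\M\in\R^{T\times d}$ and $\delta\in(0,1)$, and let
$\D^{(1)},\dots,\D^{(N_s)}$ be independent, uniformly random diagonal sign
matrices. With probability at least $1-\delta$,
\begin{equation}
  \label{eq:rotation}
  \min_{1\le i\le N_s}\sum_{t=1}^T
  \bigl\|\M_{t,:}\D^{(i)}\Hm^\top\bigr\|_\infty^2
  \le\frac{2\|\M\|_F^2}{d}
  \Bigl(\log(2d)+\frac1{N_s}\log\frac1\delta\Bigr).
\end{equation}
\end{theorem}

See Appendix~\ref{app:rotation} for the proof.

Let $N=|\Cco|$ and $L=\max_{k\in\Cco}|L_k|/\lambda_k$. The matrix
$\M=\Xco\Lam^{-1}$ has $\|\M\|_F^2\le TNL^2$, so Eq.~\eqref{eq:rotation}
gives the sampled bound of \citet[Theorem~2]{narita2026}, and their
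randomized bound when $N_s=1$. Their bound $\Jco\le TN^2L^2/d$ for fixed
signs needs no probability: as they note, each entry of $\Xco\Pm$ is a sum
of $N$ terms of size at most $L/\sqrt d$. Finally, $\M=\Xreg\Lam^{-1}$ and
$N_s=1$ give, with probability at least $1-\delta$,
\begin{equation}
  \Jreg\le\frac{2\log(2d/\delta)}{d}\,
  \|\W\Lam\|_2^2\,\bigl\|\Xreg\Lam^{-1}\bigr\|_F^2 .
\end{equation}
This is the inequality in their Proposition~1 with $\log(2d/\delta)$ in
place of $\log(2dT/\delta)$.

\section{Conclusion}

We proved the decomposition and residual bound of Narita and Sato from one
least-squares identity and one choice of coordinate per token. The shorter
argument keeps the generality of the original and reaches the optimal factor
$d-1$. Their randomized rotation estimates likewise follow from a single
inequality, with no dependence on the number of tokens inside the logarithm.

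\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The error at $\V^\star$ is
$\Zt(\V^\star)^\top-\Z\V^\top=\A\V^\top-\Proj\A\V^\top=\Rm$, whose columns
are orthogonal to those of $\Zt$. By Pythagoras' theorem, every
$\Um\in\R^{d'\times d}$ therefore satisfies
\[
  \bigl\|\Zt\Um^\top-\Z\V^\top\bigr\|_F^2
  =\bigl\|\Zt(\Um-\V^\star)^\top\bigr\|_F^2+\|\Rm\|_F^2 .
\]
Taking $\Um=\Vt$ gives Eq.~\eqref{eq:identity}, and taking $\Um=\V$ gives
$\|\Rm\|_F\le\|\A\V^\top\|_F$.

In row $t$ of $\Z$, pick an entry of largest magnitude, and let $u_t$ and
$v_t$ be the entries of $\Xco\Pm$ and $\Xreg\Pm$ in that position. The chosen
entry is $u_t+v_t=\pm q_A\Delta_t$, so rounding leaves it fixed, while the
other $d-1$ entries move by at most $\Delta_t/2$. Since $\Hm\D$ preserves
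lengths,
\[
  \|\A\V^\top\|_F^2
  =\sum_{t}\bigl\|\A_{t,:}\Hm\D(\W\Lam)^\top\bigr\|_2^2
  \le\|\W\Lam\|_2^2\sum_t\frac{(d-1)\Delta_t^2}{4}
  =\frac{d-1}{4q_A^2}\,\|\W\Lam\|_2^2\,\|u+v\|_2^2 .
\]
By Eq.~\eqref{eq:quantities}, $\|u\|_2^2\le\Jco$ and
$\|\W\Lam\|_2^2\|v\|_2^2\le\Jreg$, so $\|u+v\|_2\le\|u\|_2+\|v\|_2$ gives
Eq.~\eqref{eq:bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Take $\W=\Lam=\D=\I$, so that $\Pm=\Hm^\top$ and $\V^\top=\Hm$. Write the
first row of $\Hm^\top$ as $s/\sqrt d$ with $s\in\{\pm1\}^d$, and let
$\X=\Z\Hm$, where
\[
  \Z=\begin{pmatrix}
    q_As_1&\theta s_2&\cdots&\theta s_d\\
    q_As_1&-\theta s_2&\cdots&-\theta s_d
  \end{pmatrix}.
\]
Both step sizes are $1$, and both rows round to $(q_As_1,0,\dots,0)$. The
rows of $\Zt$ are equal and those of $\A$ are opposite, so $\Zt^\top\A=0$.
Hence $\Rm=\A\Hm$, and $\frac12\|\Rm\|_F^2=(d-1)\theta^2$.

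Now take $\Cco=\{1\}$ and $L_1=\sqrt d/4$. Both rows of $\Xco\Pm$ equal
$s/4$. In each row of $\Xreg\Pm$, the first entry has magnitude $q_A-1/4$,
and the others have magnitude at most $\theta+1/4<3/4\le q_A-1/4$. Thus
$\sqrt{\Jco}=\sqrt2/4$ and $\sqrt{\Jreg}=\sqrt2\,(q_A-1/4)$. The right side
of Eq.~\eqref{eq:bound} is then $\frac{d-1}{8q_A^2}\cdot2q_A^2=(d-1)/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rotation}}
\label{app:rotation}

\begin{proof}
The case $\M=0$ is trivial. Otherwise, delete the zero rows of $\M$. For one
uniformly random sign matrix $\D$, put
\[
  w_t=\frac{\|\M_{t,:}\|_2^2}{\|\M\|_F^2},\qquad
  Y_t=\frac{\sqrt d\,\|\M_{t,:}\D\Hm^\top\|_\infty}{\|\M_{t,:}\|_2},\qquad
  Y=\Bigl(\sum_tw_tY_t^2\Bigr)^{1/2}.
\]
Then $\sum_tw_t=1$ and
$\sum_t\|\M_{t,:}\D\Hm^\top\|_\infty^2=\|\M\|_F^2Y^2/d$.

Let $\tau>0$. Each $Y_t$ is the largest magnitude among $d$ sums
$\sum_ka_k\epsilon_k$, where the $\epsilon_k$ are the signs in $\D$ and the
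fixed coefficients satisfy $\sum_ka_k^2=1$. For each such sum,
$\E\cosh(\tau\sum_ka_k\epsilon_k)=\prod_k\cosh(\tau a_k)\le e^{\tau^2/2}$.
The function $x\mapsto\cosh(\tau\sqrt x)$ is a power series with nonnegative
coefficients and is therefore convex on $[0,\infty)$. Consequently,
\[
  \E\cosh(\tau Y)\le\sum_tw_t\,\E\cosh(\tau Y_t)\le d\,e^{\tau^2/2},
\]
and Markov's inequality gives
$\Pr(Y>\tau)\le d\,e^{\tau^2/2}/\cosh(\tau^2)\le2d\,e^{-\tau^2/2}$.
For $\tau^2=2\bigl(\log(2d)+N_s^{-1}\log(1/\delta)\bigr)$, the last
expression equals $\delta^{1/N_s}$. By independence, the probability that
$Y>\tau$ for all $N_s$ samples is at most $\delta$.
\end{proof}

\end{document}
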